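\documentclass[a4paper,oneside,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand\epsilon\varepsilon
\renewcommand\phi\varphi
\renewcommand\geq\geqslant
\renewcommand\leq\leqslant

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmq}{Remark}[section]

\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Id}{Id}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{HWI inequalities in product spaces via optimal couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that HWI inequalities, in their two-measure form, tensorize over arbitrary complete separable metric spaces, discrete or continuous. For a Gibbs measure, the only loss comes from the interaction between different blocks of coordinates. The proof rests on an optimal coupling under which the entropy cost of exchanging coordinates is controlled. We give three applications. On a subgraph-closed class of bounded-degree graphs, Ising models satisfy an HWI inequality with arbitrarily small negative curvature term at every temperature if and only if the class is hyperfinite. On such a class, Gaussian concentration for functions with bounded discrete gradient implies the logarithmic Sobolev inequality. For potentials on $\R^n$ with bounded Hessian, the logarithmic Sobolev inequality implies dimension-free entropy factorization for the Gibbs sampler. Finally, Sturm's condition $CD(K,\infty)$ is stable under products, with no non-branching assumption.
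\end{abstract}

\section{Introduction}

The HWI inequality of Otto and Villani \cite{OV} controls relative entropy by a transport distance and a Fisher information. It is normally a consequence of a lower bound on curvature. Courtade and Fathi \cite{CF}, adapting an argument of Y.~Wu, showed on two discrete examples that a coupling can be used instead. The purpose of this paper is to give a coupling proof that works on every product space and for interacting measures.

Let us recall the Euclidean statement. If $d\mu=e^{-V}dx$ and $\Hess V\geq K\Id$, then any two probability measures with finite second moment satisfy
\begin{equation}\label{hwi}
H(\nu_0|\mu)\leq H(\nu_1|\mu)+W(\nu_0,\nu_1)\sqrt{I(\nu_0|\mu)}-\frac K2W(\nu_0,\nu_1)^2,
\end{equation}
where $H$ is the relative entropy, $I$ the relative Fisher information and $W$ the quadratic Wasserstein distance. We call this the two-measure form; the usual form is the case $\nu_1=\mu$. For $K>0$ it gives a logarithmic Sobolev inequality. For $K<0$, that inequality still follows from a transport or concentration inequality, provided its constant is small compared with $1/|K|$ \cite{OV,Wan,Mil,GRS}. For spin systems, this proviso is a strong restriction on the temperature.

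Discrete versions of \eqref{hwi} have been derived from convexity properties of the entropy \cite{EM,GRST}. The inequalities of \cite{CF} for the hypercube and the torus involve ordinary Wasserstein distances. Their proofs need decay of the Fisher information and explicit transition probabilities, and the latter requirement is singled out in \cite{CF} as the drawback of the method. Harnack inequalities are one possible substitute; see \cite{DLZ} for a recent log-Harnack inequality for Markov chains.

Our argument does not use a semigroup. The difficulty in tensorizing \eqref{hwi} is that the usual construction of a coupling, one coordinate after another, bounds $W$ from above, whereas a lower bound is needed. One must therefore work with an optimal coupling. Given a coupling $(X,Y)$ on a product space with product reference measure $m$, let $Z^{\{i\}}$ be the vector $X$ with its $i$-th coordinate replaced by $Y_i$. We show in Section \ref{sec:coupling} that two measures with finite entropy and second moment always have an \emph{optimal} coupling such that
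$$\sum_i\big(H(Z^{\{i\}}|m)-H(X|m)\big)\leq H(Y|m)-H(X|m),$$
and that the same holds for blocks of coordinates. This reduces an HWI inequality for a Gibbs measure to the same inequality inside each block. The error involves only the interaction between blocks (Theorem \ref{thm:hwi}).

In Section \ref{sec:ising} we apply this to Ising models with bounded couplings and fields of arbitrary signs. We study the inequality
$$H(\nu|\mu)\leq C_\epsilon\sqrt{W_1(\nu,\mu)\,I(\nu|\mu)}+\epsilon\, W_1(\nu,\mu),$$
where $W_1$ is built on the Hamming distance. On a subgraph-closed class of bounded-degree graphs, it holds at all temperatures and for all $\epsilon>0$, uniformly in the volume, exactly when the class is hyperfinite. This includes trees and planar graphs, whose volume growth may be exponential. On such classes, and for summable long-range couplings on $\Z^d$, we deduce that Gaussian concentration for functions with bounded discrete gradient implies the logarithmic Sobolev inequality, whatever the concentration constant. The hypothesis concerns one measure. The classical criteria \cite{SZ,HM} require estimates that are uniform over boundary conditions.

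In Section \ref{sec:gibbs} we prove that a logarithmic Sobolev inequality on $\R^n$, for a potential with bounded Hessian, implies entropy factorization with a dimension-free constant. For strongly log-concave measures this is a theorem of Ascolani, Lavenant and Zanella \cite{ALZ}, whose sharp constant we recover. See \cite{Mar,CS} for weakly dependent and Gaussian measures, and \cite{GDK} for mixing time bounds without convexity, obtained by conductance methods.

In Section \ref{sec:cd} we iterate the coupling and prove that a product of $CD(K,\infty)$ spaces is a $CD(K,\infty)$ space. Sturm \cite[Proposition 4.16]{Stu} proved this under a non-branching assumption, and it is known for spaces with Riemannian curvature bounds \cite{AGS15}. To our knowledge the general case was open. Branching can be a real obstruction in this theory, since it makes the local-to-global property fail \cite{Raj}.

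\begin{rmq}
Several ingredients come from earlier work. Transporting one block of coordinates at a time is the key idea of \cite{ALZ}, where it is done with triangular maps, which are not optimal. Exchanging coordinates between two points of the hypercube appears in \cite{OlV}. Entropic penalization of optimal transport was used to prove \eqref{hwi} in \cite{GLRT}, and to study the curvature of graphs in \cite{Sam}. Standard facts on optimal transport and on functional inequalities are taken from \cite{Vil} and \cite{BGL}.
\end{rmq}

\section{An optimal coupling on product spaces}\label{sec:coupling}

This section contains the coupling and the general HWI inequality that follows from it.

\subsection{The coupling}

Let $(E_i,d_i)$, $1\leq i\leq n$, be complete separable metric spaces with Borel probability measures $m_i$. We set $E=\prod_i E_i$, $m=\bigotimes_i m_i$ and $d^2=\sum_i d_i^2$. Let $\cP_2(E)$ be the set of probability measures with finite second moment, with the distance
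$$W(\nu_0,\nu_1)^2=\inf_{X\sim\nu_0,\,Y\sim\nu_1}\E\, d(X,Y)^2.$$
We keep the letters $d$ and $W$ on the subproducts $E_A=\prod_{i\in A}E_i$, for $A\subset[n]=\{1,\dots,n\}$. If $d_i(x_i,y_i)=1_{x_i\neq y_i}$ for all $i$, then $W^2$ is the distance $W_1$ associated with the Hamming metric. The relative entropy is $H(\nu|m)=\int f\log f\,dm$ if $d\nu=f\,dm$, and $+\infty$ if there is no density. We also write $H(X|m)$ when $X\sim\nu$.

A \emph{fractional partition} is a family of weights $\theta_A\geq0$, indexed by the nonempty subsets of $[n]$, with $\sum_{A\ni i}\theta_A=1$ for all $i$. The main example is the probability that $A$ is a cell of a random partition. The sets with $\theta_A>0$ are called blocks.

For a coupling $(X,Y)$ and a set $A$, we define
$$Z^A=(Y_A,X_{A^c}),\qquad \alpha_A=\mathrm{Law}(X_A|X_{A^c}),\qquad \alpha_A'=\mathrm{Law}(Y_A|X_{A^c}).$$
Thus $\alpha_A$ and $\alpha'_A$ are the conditional laws in $A$ of the two vectors $X$ and $Z^A$, which agree outside $A$.

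\begin{thm}\label{thm:coupling}
Let $\nu_0,\nu_1\in\cP_2(E)$ have finite entropy with respect to $m$. There is an optimal coupling $(X,Y)$ of $\nu_0$ and $\nu_1$ such that, for every fractional partition $\theta$,
\begin{equation}\label{swap}
\sum_A\theta_A\big(H(Z^A|m)-H(X|m)\big)\leq H(Y|m)-H(X|m).
\end{equation}
In particular, every $Z^A$ has finite entropy. Moreover, for every $A$,
\begin{equation}\label{fibre}
\E\, W(\alpha_A,\alpha'_A)^2=\E\, d(X_A,Y_A)^2.
\end{equation}
\end{thm}

\begin{rmq}
If $E=\R^n$ and $Y=\nabla\Phi(X)$ with $\Phi$ smooth and strongly convex, then \eqref{swap} for the partition into singletons is an averaged form of Hadamard's inequality $\det\Hess\Phi\leq\prod_i\partial_{ii}\Phi$. The theorem replaces this determinant inequality in spaces where there are neither transport maps nor Jacobians.
\end{rmq}

\begin{proof}
Fix $\epsilon>0$ and let $\pi_\epsilon$ minimize
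$$\int d^2\,d\pi+\epsilon H(\pi|m\otimes m)$$
among the couplings of $\nu_0$ and $\nu_1$. A minimizer exists because the set of couplings is weakly compact and both terms are lower semicontinuous. The minimum is finite, as the independent coupling shows. We first prove \eqref{swap} for $(X,Y)\sim\pi_\epsilon$.

For a subvector $U$ of $(X,Y)$, let $h(U)$ be its entropy with respect to the corresponding product of the measures $m_i$. These numbers lie between $0$ and $h(X,Y)<\infty$. As a function of subsets of the $2n$ coordinates, $h$ is supermodular, since $h(S\cup T)+h(S\cap T)-h(S)-h(T)$ is a conditional mutual information.

Fix $A$, and let $p$ denote the densities of the various marginals of $\pi_\epsilon$. Consider the probability measure $\pi'$ with density
$$\frac{p(x,y_A)\,p(x_{A^c},y)}{p(x_{A^c},y_A)},$$
where $0/0=0$. It is obtained by making $X_A$ and $Y_{A^c}$ conditionally independent given $Z^A$. The laws of $(X,Y_A)$ and of $(X_{A^c},Y)$ are the same under $\pi'$ as under $\pi_\epsilon$. So $\pi'$ is a coupling of $\nu_0$ and $\nu_1$. It has the same transport cost as $\pi_\epsilon$, because each pair $(X_i,Y_i)$ belongs to one of these two vectors. Its entropy is $h(X,Y_A)+h(X_{A^c},Y)-h(Z^A)$, and by minimality this is at least $h(X,Y)$. In other words,
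\begin{equation}\label{defg}
h(Z^A)-h(X)\leq g(A):=h(X,Y_A)+h(X_{A^c},Y)-h(X,Y)-h(X).
\end{equation}
The function $g$ is supermodular, with $g(\emptyset)=0$ and $g([n])=h(Y)-h(X)$. As in the proof of Shearer's inequality \cite{MT},
$$g(A)=\sum_{i\in A}\big(g(A\cap[i])-g(A\cap[i-1])\big)\leq\sum_{i\in A}\big(g([i])-g([i-1])\big).$$
Hence $\sum_A\theta_Ag(A)\leq g([n])$. Together with \eqref{defg}, this is \eqref{swap} for $\pi_\epsilon$.

Let $\pi$ be a weak limit point of $\pi_\epsilon$ as $\epsilon\to0$. The laws of $X$ and $Y$ are fixed and $H(Z^A|m)$ is lower semicontinuous, so $\pi$ satisfies \eqref{swap}. By minimality, the cost of $\pi$ is at most the cost of any coupling with finite entropy. To see that $\pi$ is optimal, we check that such couplings approach the optimal cost.

Given $\delta>0$, choose a Borel map $T:E\to E$ with finite range such that $\int d(x,Tx)^2d\nu_j\leq\delta^2$ for $j=0,1$. Take an optimal pair $(X^*,Y^*)$. Given this pair, draw $X'$ and $Y'$ independently from $\nu_0(\cdot\,|T=TX^*)$ and $\nu_1(\cdot\,|T=TY^*)$. The coupling $(X',Y')$ has a bounded density with respect to $\nu_0\otimes\nu_1$, hence finite entropy. It satisfies $\|d(X',Y')\|_{L^2}\leq W(\nu_0,\nu_1)+4\delta$, as required.

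Finally, \eqref{fibre} holds for every optimal coupling. The inequality $\leq$ is immediate. For the converse, a measurable choice of optimal couplings of $\alpha_A$ and $\alpha_A'$ transports $\nu_0$ to the law of $Z^A$ and moves only the coordinates in $A$. Glue it to $(Z^A,Y)$, which moves only the other coordinates. The result is a coupling of $\nu_0$ and $\nu_1$ with cost $\E W(\alpha_A,\alpha'_A)^2+\E d(X_{A^c},Y_{A^c})^2$, and this cannot be smaller than $\E d(X,Y)^2$.
\end{proof}

\subsection{A scheme to prove HWI inequalities}

Let $\mu=e^{-V}m$ be a probability measure, where $V$ is measurable and has at most quadratic growth: $|V|\leq C(1+d(o,\cdot)^2)$ for some $o\in E$. We say that $V$ has \emph{defect} $\kappa\geq0$ for the fractional partition $\theta$ if, for all $x,y\in E$,
\begin{equation}\label{defect}
\sum_A\theta_A\big(V(y_A,x_{A^c})-V(x)\big)\leq V(y)-V(x)+\frac\kappa2\,d(x,y)^2.
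\end{equation}
This condition is unchanged when a function $\sum_iU_i(x_i)$ is added to $V$. In particular, the results below apply to densities $e^{-V}dx$ on $\R^n$, by taking $m$ Gaussian.

We write $\nu_A^x$ for the conditional law under $\nu$ of the coordinates in $A$, given that the others equal $x_{A^c}$. The Fisher information associated with resampling the blocks is
$$I_\theta(\nu|\mu)=\sum_A\theta_A\int H(\nu_A^x|\mu_A^x)\,d\nu(x).$$

\begin{thm}\label{thm:hwi}
Let $\mu$ be as above, with defect $\kappa$ for $\theta$. Let $\nu,\nu'\in\cP_2(E)$ have finite entropy with respect to $\mu$.
\begin{enumerate}
\item[(i)] We have
$$H(\nu|\mu)\leq H(\nu'|\mu)+I_\theta(\nu|\mu)+\frac\kappa2W(\nu,\nu')^2.$$
\item[(ii)] Let $K\in\R$, and let $I_A^x(\alpha)\geq0$ be measurable in $(x,\alpha)$. Suppose that for every block $A$, for $\mu$-almost every $x$, and for all $\alpha,\alpha'\in\cP_2(E_A)$ with finite entropy,
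$$H(\alpha|\mu_A^x)\leq H(\alpha'|\mu_A^x)+W(\alpha,\alpha')\sqrt{I_A^x(\alpha)}-\frac K2W(\alpha,\alpha')^2.$$
Then, with $I(\nu)=\sum_A\theta_A\int I_A^x(\nu_A^x)\,d\nu(x)$,
$$H(\nu|\mu)\leq H(\nu'|\mu)+W(\nu,\nu')\sqrt{I(\nu)}-\frac{K-\kappa}2W(\nu,\nu')^2.$$
\end{enumerate}
\end{thm}

For $V=0$ and the partition into singletons, (ii) says that \eqref{hwi} tensorizes with no loss, whatever notion of Fisher information is used on the factors.

\begin{proof}
On $\cP_2(E)$ we have $H(\rho|\mu)=H(\rho|m)+\int Vd\rho$. Couple $\nu$ and $\nu'$ by Theorem \ref{thm:coupling}, and add the expectation of \eqref{defect} to \eqref{swap}. This gives
$$H(\nu|\mu)\leq H(\nu'|\mu)+\sum_A\theta_A\big(H(X|\mu)-H(Z^A|\mu)\big)+\frac\kappa2W(\nu,\nu')^2.$$
Since $X$ and $Z^A$ agree outside $A$, the chain rule for entropy yields
$$H(X|\mu)-H(Z^A|\mu)=\E\big[H(\alpha_A|\mu_A^X)-H(\alpha'_A|\mu_A^X)\big].$$
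Dropping the last term proves (i). For (ii), insert the hypothesis and apply the Cauchy--Schwarz inequality, noting that $\sum_A\theta_A\E W(\alpha_A,\alpha'_A)^2=W(\nu,\nu')^2$ by \eqref{fibre}.
\end{proof}

To obtain an HWI inequality, we therefore need two ingredients:
\begin{enumerate}
\item A fractional partition with small defect.
\item An HWI inequality inside each block. On a small finite set, one is always available with $K=0$.
\end{enumerate}
For pair interactions the defect is easy to compute. Suppose that $E_i\subset\R$ and $V(x)=\frac12\langle x,Qx\rangle+\sum_iU_i(x_i)$, with $Q$ symmetric. Let $\theta$ come from a random partition which separates $i$ and $j$ with probability $p_{ij}$. With $u=y-x$, the terms that are linear in $u$ cancel, and
\begin{equation}\label{pair}
\begin{split}
\sum_A\theta_A\big(V(y_A,x_{A^c})-V(x)\big)-\big(V(y)-V(x)\big)&=-\frac12\sum_{i,j}Q_{ij}p_{ij}u_iu_j\\
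&\leq\frac{|u|^2}2\max_i\sum_j|Q_{ij}|p_{ij}.
\end{split}
\end{equation}

\section{The Ising model}\label{sec:ising}

Consider on $\{-1,1\}^n$ the measure
$$\mu(\sigma)\propto\exp\Big(\frac12\langle\sigma,J\sigma\rangle+\langle b,\sigma\rangle\Big),$$
where $J$ is symmetric with zero diagonal. We say that it has \emph{strength at most $\beta$} if $|b_i|+\sum_j|J_{ij}|\leq\beta$ for all $i$. It is a model \emph{on a graph} if $J$ vanishes off the edges. Let $\sigma^i$ be $\sigma$ with its $i$-th spin reversed, and set
$$|\nabla f|^2(\sigma)=\sum_i\big(f(\sigma^i)-f(\sigma)\big)^2,\qquad I(\nu|\mu)=\int\Big|\nabla\sqrt{d\nu/d\mu}\Big|^2d\mu.$$
Since $4(\sqrt u-\sqrt v)^2\leq(u-v)(\log u-\log v)$, upper bounds in terms of $I$ also hold for the modified Fisher information used in \cite{CF}.

We call $J$ \emph{$(\eta,R)$-fragmentable} if there is a random partition of $[n]$ into cells of size at most $R$ such that $\sum_j|J_{ij}|p_{ij}\leq\eta$ for all $i$. For example, suppose that the sites lie in $\Z^d$ and $|J_{ij}|\leq a(i-j)$ with $a$ summable. Randomly shifted cubes of side $L$ give $p_{ij}\leq\min(1,|i-j|_1/L)$. So every $\eta>0$ is achieved, with $R$ depending only on $\eta$ and $a$.

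A class $\cG$ of finite graphs is \emph{hyperfinite} if for every $\delta>0$ there is $R$ such that each graph of $\cG$ with $n$ vertices can be cut into components of size at most $R$ by deleting at most $\delta n$ edges. The finite subgraphs of $\Z^d$ form such a class. So do the forests and the planar graphs of bounded degree \cite{LT}.

\subsection{HWI inequality at every temperature}

\begin{thm}\label{thm:ising}
\begin{enumerate}
\item[(i)] If $\mu$ has strength at most $\beta$ and $J$ is $(\eta,R)$-fragmentable, then for every probability measure $\nu$,
$$H(\nu|\mu)\leq C(\beta,R)\sqrt{W_1(\nu,\mu)I(\nu|\mu)}+2\eta\, W_1(\nu,\mu).$$
\item[(ii)] Let $\cG$ be a class of finite graphs of degree at most $\Delta$, closed under taking subgraphs. Then $\cG$ is hyperfinite if and only if for all $\beta,\epsilon>0$ there is a constant $C$ such that
\begin{equation}\label{almostflat}
H(\nu|\mu)\leq C\sqrt{W_1(\nu,\mu)I(\nu|\mu)}+\epsilon\, W_1(\nu,\mu)
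\end{equation}
for every Ising model $\mu$ of strength at most $\beta$ on a graph of $\cG$, and every $\nu$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Take $d_i(x_i,y_i)=1_{x_i\neq y_i}$. Then $W^2=W_1$ and $|y-x|^2=4d(x,y)^2$, so \eqref{pair} gives the defect $\kappa=4\eta$.

Let $\pi=\mu_A^x$ with $|A|\leq R$, and let $\alpha=f\pi$ and $\alpha'=f'\pi$ be probability measures. Below, $C$ depends only on $\beta$ and $R$. The ratio of two atoms of $\pi$ is at most $e^{2\beta R}$. Hence $f,f'\leq C$, and $H(\alpha|\pi)\leq CI(\alpha|\pi)$ by Holley--Stroock comparison with the uniform measure. The function
$$\psi(u)=\operatorname{sign}(u-1)\sqrt{u^2\log u^2-u^2+1}$$
is of class $C^1$ on $[0,\infty)$, and $\sqrt{H(\alpha|\pi)}=\|\psi(\sqrt f)\|_{L^2(\pi)}$. Therefore
$$\Big|\sqrt{H(\alpha|\pi)}-\sqrt{H(\alpha'|\pi)}\Big|^2\leq C\big\|\sqrt f-\sqrt{f'}\big\|^2_{L^2(\pi)}\leq C\|f-f'\|_{L^1(\pi)}\leq 2CW_1(\alpha,\alpha').$$
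Using $u^2-v^2\leq2u|u-v|$ for $u,v\geq0$, we obtain
$$H(\alpha|\pi)-H(\alpha'|\pi)\leq C\sqrt{W_1(\alpha,\alpha')I(\alpha|\pi)}.$$
Now apply Theorem \ref{thm:hwi}(ii) with $K=0$ and $\nu'=\mu$. The Fisher informations add up to $I(\nu|\mu)$, because by homogeneity $\int I(\nu_A^x|\mu_A^x)d\nu(x)$ is the contribution of the sites of $A$ to $I(\nu|\mu)$.

(ii) We may assume that $\Delta\geq2$. If $\cG$ is hyperfinite, then \eqref{almostflat} follows from (i) and Lemma \ref{lem:frag} below.

Suppose that hyperfiniteness fails for some $\delta>0$. Given $R$, take a graph of $\cG$ that cannot be cut as required. Repeatedly remove sets $A$ of at most $R$ vertices that have fewer than $\delta|A|$ edges to the remaining vertices. This cannot exhaust the graph. We are left with a graph of $\cG$, on $n\geq1$ vertices, in which the edge boundary satisfies $|\partial A|\geq\delta|A|$ whenever $|A|\leq R$.

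On this graph, set $J_{ij}=t$ on the edges and $b_i=t\delta/2$, where $t\delta=\log(2e\Delta)>2$. The strength is at most $\beta=t\Delta+t\delta/2$, which does not depend on $R$. Let $\Omega$ be the event that all connected clusters of plus spins have size at most $R$, and let $\nu=\mu(\cdot|\Omega)$.

Reversing a plus cluster $A$ with $|A|\leq R$ multiplies the weight of a configuration by $e^{2t|\partial A|-t\delta|A|}\geq(2e\Delta)^{|A|}$. A given vertex lies in at most $(e\Delta)^k$ connected sets of size $k$. So the $\nu$-probability that it lies in a plus cluster of size $k$ is at most $2^{-k}$. Similarly, with a product over nonempty connected sets,
$$\mu(\Omega)\leq\mu(-1,\dots,-1)\prod_{A}\big(1+(2e\Delta)^{-|A|}\big)\leq e^{-t\delta n}e^n\leq e^{-n}.$$
Thus $H(\nu|\mu)\geq n$, while $W_1(\nu,\mu)\leq n$. If $\sigma\in\Omega$ and $\sigma^i\notin\Omega$, then some neighbour of $i$ lies in a plus cluster of size at least $R/\Delta$. Hence
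$$I(\nu|\mu)\leq(1+e^{2\beta})\sum_i\nu(\sigma^i\notin\Omega)\leq(1+e^{2\beta})\,2\Delta\,2^{-R/\Delta}\,n.$$
Letting $R\to\infty$ contradicts \eqref{almostflat} with $\epsilon=1/2$.
\end{proof}

The combinatorial fact used above is known \cite{Ele,RWZ}. We include a proof for completeness.

\begin{lem}\label{lem:frag}
Let $\cG$ be hyperfinite, closed under taking subgraphs, and of degree at most $\Delta$. For every $\delta>0$ there is $R$ such that each graph of $\cG$ has a random partition into cells of size at most $R$, with $p_{ij}\leq\delta$ on every edge.
\end{lem}

\begin{proof}
We may assume that the graph is connected. By the minimax theorem it suffices, given edge weights $w_e\geq0$ with sum $1$, to find one partition that cuts weight at most $\delta$.

Let $u(v)=\max_ew_e(2\Delta)^{-\mathrm{dist}(v,e)}>0$. Then $\sum_vu(v)\leq4$, and $w_e\leq u(v)$ for $v\in e$. The level $\lfloor\log_{2\Delta}u(v)\rfloor$ changes by at most one along an edge. Group the levels into intervals of $L$ consecutive integers. For one of the $L$ ways to do so, the edges between different groups have total weight at most $1/L$.

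Within a group, $u$ varies by a factor of at most $(2\Delta)^L$. Apply hyperfiniteness to each group with parameter $(2\Delta)^{-L}/L$. This cuts a further weight of at most $\sum_vu(v)/L\leq4/L$. Any $L\geq5/\delta$ will do.
\end{proof}

\subsection{From concentration to the logarithmic Sobolev inequality}

Let $\|F\|_{\psi_2}$ be the infimum of the numbers $s>0$ with $\E e^{F^2/s^2}\leq2$. We say that $\mu$ has \emph{Gaussian concentration with constant $s$} if $\|f-\int fd\mu\|_{\psi_2}\leq s$ whenever $|\nabla f|\leq1$ everywhere. On $\R^n$ we use the same term for $1$-Lipschitz functions. For Ising models of bounded strength, this property follows from $H\leq CI$ by Herbst's argument. We now prove a converse.

\begin{thm}\label{thm:herbst}
For all $\beta,s>0$ there is $\eta>0$ with the following property. Let $\mu$ be an Ising model of strength at most $\beta$ that has Gaussian concentration with constant $s$. If $J$ is $(\eta,R)$-fragmentable, then
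$$H(\nu|\mu)\leq C(\beta,R)\,I(\nu|\mu)\quad\text{for all }\nu.$$
In particular, on a hyperfinite subgraph-closed class $\cG$ of bounded degree, this holds with a constant depending only on $\beta$, $s$ and $\cG$.
\end{thm}

\begin{rmq}
The hypothesis concerns all functions with bounded discrete gradient, so it asks for more than the bounded differences inequality. We do not claim that hyperfiniteness is necessary in this theorem.
\end{rmq}

\begin{proof}
We pass to continuous spins by the Hubbard--Stratonovich transformation, as in \cite{BB}, and apply Lemma \ref{lem:cont} below. We may assume that $\beta\geq1$. Let $M=J+2\beta\Id$, so that $\beta\Id\leq M\leq3\beta\Id$, and let $Q=M^{-1}$. Let $\sigma\sim\mu$, let $G$ be an independent standard Gaussian vector, and set $\phi=M\sigma+M^{1/2}G$. The joint density of $(\sigma,\phi)$ is proportional to $\exp(-\frac12\langle\phi,Q\phi\rangle+\langle\phi+b,\sigma\rangle)$. So the spins are independent given $\phi$, and $\phi$ has law
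$$\gamma(d\phi)\propto e^{-\langle\phi,Q\phi\rangle/2}\prod_i\cosh(\phi_i+b_i)\,d\phi.$$
We check the three hypotheses of the lemma for $\gamma$.

\emph{Defect.} The numbers $p_{ij}$ satisfy the triangle inequality, so $\sum_j|(J^k)_{ij}|p_{ij}\leq k\beta^{k-1}\eta$. From $Q=\sum_{k\geq0}(-J)^k/(2\beta)^{k+1}$ we get $\sum_j|Q_{ij}|p_{ij}\leq\eta/\beta^2\leq\eta$. By \eqref{pair}, the potential of $\gamma$ has defect $\eta$.

\emph{Blocks.} The function $\sqrt{36\beta^2+u^2}$ has second derivative at most $1/(6\beta)$, and it differs from $\log\cosh u$ by at most $6\beta+1$. Also $Q\geq\Id/(3\beta)$. By the Bakry--\'Emery and Holley--Stroock theorems, each $\gamma_A^x$ with $|A|\leq R$ satisfies a logarithmic Sobolev inequality with a constant $B=B(\beta,R)$.

\emph{Concentration.} Let $F$ be $1$-Lipschitz on $\R^n$ and let $f(\sigma)=\E[F(\phi)|\sigma]$. Given $\sigma$, the variable $F(\phi)$ is a $\sqrt{3\beta}$-Lipschitz function of $G$. So $\Var(F(\phi)|\sigma)\leq3\beta$ and $\|F(\phi)-f(\sigma)\|_{\psi_2}\leq\sqrt{18\beta}$.

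Fix $\sigma$, and let $v_i=M^{1/2}(\sigma^i-\sigma)$ and $L_i=\exp(\langle v_i,G\rangle-|v_i|^2/2)$. Shifting $G$ by $v_i$ shows that $f(\sigma^i)-f(\sigma)=\Cov(F(\phi),L_i|\sigma)$. The covariance matrix of the $L_i$ has entries $e^{4\sigma_i\sigma_jM_{ij}}-1$. Its absolute row sums, and hence its operator norm, are at most $e^{12\beta}$. Applying the Cauchy--Schwarz inequality to linear combinations of the $L_i$ gives $|\nabla f|^2\leq3\beta e^{12\beta}$. Consequently $\gamma$ has Gaussian concentration with constant $s'=\sqrt{18\beta}+\sqrt{3\beta}\,e^{6\beta}s$.

Choose $\eta=1/(32s'^2)$. By the lemma, $\gamma$ satisfies a logarithmic Sobolev inequality with constant $30B$. To return to $\mu$, take any $f>0$ on $\{-1,1\}^n$ and let $g(\phi)=\E[f^2|\phi]^{1/2}$. Then
$$\Ent_\mu(f^2)=\E\Ent(f^2|\phi)+\Ent_\gamma(g^2).$$
The first term is at most $\frac12\int|\nabla f|^2d\mu$, by the two-point logarithmic Sobolev inequality and tensorization. For a single spin with probabilities $p$ and $q$, the covariance of $f^2$ with the spin is $2pq(f_+^2-f_-^2)$. Its absolute value is at most $|f_+-f_-|(pf_+^2+qf_-^2)^{1/2}$. Since $2g\,\partial_ig=\Cov(f^2,\sigma_i|\phi)$, the Cauchy--Schwarz inequality gives $|\nabla g|^2\leq\frac14\E[|\nabla f|^2|\phi]$. Hence
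$$\Ent_\mu(f^2)\leq\frac{1+15B}2\int|\nabla f|^2d\mu.$$
The last assertion of the theorem follows from Lemma \ref{lem:frag}.
\end{proof}

It remains to prove the statement for continuous spins. It has the form of the criteria in \cite{Wan,Mil}, with the defect in place of the negative part of the curvature. The passage through a defective transport inequality follows \cite{GRS}.

\begin{lem}\label{lem:cont}
Let $\gamma=e^{-V}dx$ be a probability measure on $\R^n$, where $V$ has at most quadratic growth and has defect $\kappa$ for $\theta$. Suppose that $\Ent(g^2)\leq B\int|\nabla g|^2$ under $\gamma_A^x$, for every block $A$ and every $x$. If $\gamma$ has Gaussian concentration with constant $s$ and $\kappa s^2\leq1/32$, then
$$\Ent_\gamma(g^2)\leq30B\int|\nabla g|^2d\gamma$$
for all bounded Lipschitz functions $g$.
\end{lem}

\begin{proof}
If two sets are at distance at least $r$, then one of them has measure at most $2e^{-r^2/(4s^2)}$. This follows by applying concentration to the distance from either set.

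Let $F,F'$ be bounded continuous functions with $F(x)-F'(y)\leq|x-y|^2$. Take $u>0$ such that $p=2e^{-u/(4s^2)}<1$, and let $w$ be the infimum of the numbers $w'$ with $\gamma(F'\leq w')>p$. Then $\gamma(F'<w)\leq p$. For $w'>w$, the sets $\{F'\leq w'\}$ and $\{F>w'+u\}$ are at distance at least $\sqrt u$, so the second has measure at most $p$. Thus $\gamma(F>w+u)\leq p$, and
$$\gamma\otimes\gamma\big(F(x)-F'(y)>u\big)\leq4e^{-u/(4s^2)}.$$
This bound is trivial when $p\geq1$. Integrating it gives $\iint e^{(F(x)-F'(y))/(8s^2)}d\gamma\, d\gamma\leq5$. The variational formula for $H(\nu\otimes\gamma|\gamma\otimes\gamma)$ and Kantorovich duality now yield
$$W(\nu,\gamma)^2\leq8s^2\big(H(\nu|\gamma)+\log5\big).$$
Insert this in Theorem \ref{thm:hwi}(i) with $\nu'=\gamma$. For $\nu$ with bounded density, we get $H(\nu|\gamma)\leq2I_\theta(\nu|\gamma)+\frac12$. By the hypothesis on blocks,
\begin{equation}\label{defective}
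\Ent_\gamma(g^2)\leq2B\int|\nabla g|^2d\gamma+\frac12\int g^2d\gamma.
\end{equation}
If $\gamma(g\neq0)\leq1/2$, then $\Ent_\gamma(g^2)\geq\log2\int g^2d\gamma$ by Jensen's inequality. Apply this and \eqref{defective} to the positive and negative parts of $g$ minus its median. Since $2/(\log2-\frac12)<11$, we find $\Var_\gamma(g)\leq11B\int|\nabla g|^2d\gamma$. Finally, Rothaus' lemma states that $\Ent_\gamma(g^2)\leq\Ent_\gamma(\tilde g^2)+2\Var_\gamma(g)$, where $\tilde g=g-\int gd\gamma$. Applying \eqref{defective} to $\tilde g$ gives the constant $2B+\frac52\cdot11B\leq30B$.
\end{proof}

\section{The Gibbs sampler}\label{sec:gibbs}

We now use the freedom to choose the second measure in Theorem \ref{thm:hwi}. In this section $\mu=e^{-V}dx$ is a probability measure on $\R^n$, and $I(\nu|\mu)=\int|\nabla\log(d\nu/d\mu)|^2d\nu$ is the usual Fisher information.

\begin{thm}\label{thm:gibbs}
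Let $\theta$ be a fractional partition and let $V$ be of class $C^2$. Assume that $\Hess V\geq K\Id$ for some $K\in\R$, and that $(\partial_{ij}V)_{i,j\in A}\leq L\Id$ for every block $A$. If $\mu$ satisfies the logarithmic Sobolev inequality $H\leq I/(2\rho)$ with $\rho>0$, then for every $\nu$ with finite entropy,
$$H(\nu|\mu)\leq\Big(1+\frac{L-K}{\rho}\Big)I_\theta(\nu|\mu).$$
\end{thm}

Take the partition into singletons, and let $P$ be the kernel that resamples one uniformly chosen coordinate from its conditional law under $\mu$. Convexity and the chain rule give $H(\nu P|\mu)\leq H(\nu|\mu)-I_\theta(\nu|\mu)/n$. Therefore
$$H(\nu P|\mu)\leq\Big(1-\frac{\rho}{n(\rho+L-K)}\Big)H(\nu|\mu).$$

\begin{rmq}
If $K>0$ we may take $\rho=K$, and the constant becomes the condition number $L/K$ found in \cite{ALZ}. For singletons it is attained. Let $\mu$ be Gaussian, with a precision matrix that has unit diagonal and least eigenvalue $K$. Let $\nu$ be its translate by a corresponding unit eigenvector. Then $L=1$, $H=K/2$ and $I_\theta=K^2/2$.
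\end{rmq}

\begin{proof}
The Hessian of $V$ is bounded, so $V$ has at most quadratic growth. With $u=y-x$, Taylor's formula gives
$$\sum_A\theta_A\big(V(y_A,x_{A^c})-V(x)\big)\leq\langle\nabla V(x),u\rangle+\frac L2|u|^2\leq V(y)-V(x)+\frac{L-K}2|u|^2.$$
So $V$ has defect $\kappa=L-K$. Since $\mu$ has Gaussian tails, $\nu\in\cP_2(\R^n)$.

Let $(\nu_t)$ be the Fokker--Planck flow towards $\mu$ started from $\nu$, and let $H_t=H(\nu_t|\mu)$. We may assume that $H_0>0$. The function $H_t$ is absolutely continuous with derivative $-I(\nu_t|\mu)$, and the speed of $\nu_t$ in the metric $W$ is $\sqrt{I(\nu_t|\mu)}$ for almost every $t$ \cite[Section 11.2]{AGS08}. As in \cite{OV}, the logarithmic Sobolev inequality gives $H_t\to0$ and $\sqrt I\leq I/\sqrt{2\rho H}$. Integrating the latter bound,
$$W(\nu,\nu_t)\leq\sqrt{2/\rho}\,\big(\sqrt{H_0}-\sqrt{H_t}\big).$$
For $r\in(0,1)$, choose $t$ with $H_t=r^2H_0$. Theorem \ref{thm:hwi}(i) with $\nu'=\nu_t$ yields
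$$H_0\leq I_\theta(\nu|\mu)+\Big(r^2+\frac\kappa\rho(1-r)^2\Big)H_0.$$
The infimum of the bracket over $r$ is $\kappa/(\kappa+\rho)$, which gives the result.
\end{proof}

\section{Products of metric measure spaces}\label{sec:cd}

The HWI inequality is the infinitesimal form of the convexity of entropy along geodesics. In this section we iterate Theorem \ref{thm:coupling} and tensorize the convexity itself.

By a metric measure space we mean a complete separable metric space $(E,d)$ with a nonzero Borel measure $m$ such that $\int e^{-cd(o,\cdot)^2}dm<\infty$ for some $c>0$ and $o\in E$. This growth condition is customary, and for locally finite measures it follows from the curvature bound \cite[Theorem 4.24]{Stu}. We can then write $m=e^{U}\tilde m$, where $\tilde m$ is a probability measure and $U=cd(o,\cdot)^2+\text{const}$. The entropy
\begin{equation}\label{sigmafinite}
H(\nu):=H(\nu|m)=H(\nu|\tilde m)-\int Ud\nu
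\end{equation}
is well defined and lower semicontinuous on $\cP_2(E)$.

Following \cite{Stu}, the space satisfies $CD(K,\infty)$ if any $\nu_0,\nu_1\in\cP_2(E)$ with finite entropy are joined by a geodesic $(\nu_t)_{t\in[0,1]}$ of $\cP_2(E)$ along which
\begin{equation}\label{cd}
H(\nu_t)\leq(1-t)H(\nu_0)+tH(\nu_1)-\frac K2t(1-t)W(\nu_0,\nu_1)^2.
\end{equation}

\begin{thm}\label{thm:cd}
Let $K\in\R$. If two metric measure spaces $(E_1,d_1,m_1)$ and $(E_2,d_2,m_2)$ satisfy $CD(K,\infty)$, then so does $\big(E_1\times E_2,\sqrt{d_1^2+d_2^2},\,m_1\otimes m_2\big)$.
\end{thm}

\begin{rmq}
Neither non-branching nor local compactness is assumed. The statement concerns the relative entropy only; we do not treat the conditions $CD(K,N)$ with $N$ finite.
\end{rmq}

\begin{proof}
Fix $\nu_0,\nu_1\in\cP_2(E_1\times E_2)$ with finite entropy, and let $D=W(\nu_0,\nu_1)$. We approach a midpoint by many small steps towards $\nu_1$. Each step takes place in one randomly chosen factor, as in randomized coordinate descent \cite{Nes}. A single step is provided by Lemma \ref{lem:step} below.

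\emph{The iteration.} Let $N\geq2$, let $q=2^{-1/N}$ and let $\epsilon=2(1-q)$. Then $\epsilon\in(0,1)$ and $N\epsilon\leq2$. The error terms below are uniform in $0\leq k\leq N$. Let $\xi_0,\dots,\xi_{N-1}$ be independent and uniform on $\{1,2\}$. With the maps $T_i$ of the lemma, set
$$\rho_0=\nu_0,\qquad\rho_{k+1}=T_{\xi_k}\rho_k.$$
These random measures take finitely many values. Expectations and the norm $\|\cdot\|_2$ refer to the variables $\xi_k$. Let $D_k=W(\rho_k,\nu_1)$. Let $w(k)\in\R^2$ be the vector that the lemma associates with $\rho_k$, so that $|w(k)|=D_k$.

\emph{Distances.} By part (b) of the lemma, $D_k\leq D$ and
$$\E D_{k+1}^2\leq\Big(1-\epsilon+\frac{\epsilon^2}2\Big)\E D_k^2=\Big(q^2+\frac{\epsilon^2}4\Big)\E D_k^2.$$
Hence $\|D_k\|_2\leq q^kD+O(\epsilon)$.

For a fixed realization, glue the couplings given by part (a), and apply Minkowski's inequality in each factor separately. With $(e_1,e_2)$ the standard basis of $\R^2$, this gives
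$$W(\nu_0,\rho_k)\leq\epsilon\,\Big|\sum_{j<k}u_j\Big|,\qquad u_j=w_{\xi_j}(j)\,e_{\xi_j}.$$
The vectors $u_j-w(j)/2$ are martingale increments of length $D_j/2\leq D/2$. Therefore
\begin{equation}\label{dist0}
\|W(\nu_0,\rho_k)\|_2\leq\frac\epsilon2\sum_{j<k}\|D_j\|_2+\frac{\epsilon\sqrt k}2D\leq(1-q^k)D+O(\sqrt\epsilon).
\end{equation}
Since $D\leq W(\nu_0,\rho_k)+D_k$, this also gives a matching lower bound on $\|D_k\|_2$:
\begin{equation}\label{dist1}
\|D_k\|_2=q^kD+O(\sqrt\epsilon).
\end{equation}

\emph{Entropy.} Let $a_k=\E H(\rho_k)-H(\nu_1)$. Part (c) of the lemma and \eqref{dist1} give
$$a_{k+1}\leq qa_k-\frac K4\epsilon(1-\epsilon)\E D_k^2=qa_k-\frac K4\epsilon q^{2k}D^2+O(\epsilon^{3/2}).$$
We have $q^N=\frac12$ and $\epsilon\sum_{k<N}q^{N-1-k}q^{2k}=q^{N-1}=\frac12+O(\epsilon)$. It follows that
$$a_N\leq\frac{a_0}2-\frac K8D^2+O(\sqrt\epsilon).$$
Both $H$ and $W^2$ are convex under mixtures. So the average $\bar\rho_N=\E\rho_N$ satisfies, as $N\to\infty$,
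\begin{gather*}
W(\nu_j,\bar\rho_N)\leq\frac D2+o(1)\quad\text{for }j=0,1,\\
H(\bar\rho_N)\leq\frac{H(\nu_0)+H(\nu_1)}2-\frac K8D^2+o(1).
\end{gather*}

\emph{The limit.} The second moments of $\bar\rho_N$ are bounded. By \eqref{sigmafinite}, so is $H(\bar\rho_N|\tilde m)$, and the sequence is tight. Along a subsequence it converges weakly to some $\nu_{1/2}$. By lower semicontinuity of $W$ and the triangle inequality, $\nu_{1/2}$ is at distance exactly $D/2$ from $\nu_0$ and from $\nu_1$.

Along a further subsequence, optimal couplings of $\nu_0$ and $\bar\rho_N$ converge weakly to a coupling of $\nu_0$ and $\nu_{1/2}$. The cost of the limit is at least $D^2/4$, which is the limit of the costs. Hence $d^2$ is uniformly integrable under these couplings, and $d(o,\cdot)^2$ is uniformly integrable under the $\bar\rho_N$. The convergence therefore holds in $\cP_2$, and
\begin{equation}\label{midpoint}
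H(\nu_{1/2})\leq\frac{H(\nu_0)+H(\nu_1)}2-\frac K8D^2.
\end{equation}

Taking such midpoints repeatedly defines $\nu_t$ for all dyadic $t$, with $W(\nu_s,\nu_t)=|t-s|D$. By \eqref{midpoint}, the value of $H(\nu_t)-\frac K2t^2D^2$ at each new point is at most the average of its values at the two neighbouring points. By induction, \eqref{cd} holds for dyadic $t$. The curve extends to $[0,1]$ because $\cP_2$ is complete, and \eqref{cd} extends by lower semicontinuity.
\end{proof}

We finish with the construction of one step.

\begin{lem}\label{lem:step}
Under the assumptions of Theorem \ref{thm:cd}, let $\epsilon\in(0,1)$ and let $\nu,\nu_1\in\cP_2(E_1\times E_2)$ have finite entropy. There are numbers $w_1,w_2\geq0$ with $w_1^2+w_2^2=W(\nu,\nu_1)^2$, and measures $T_1\nu,T_2\nu\in\cP_2(E_1\times E_2)$ with finite entropy, such that:
\begin{enumerate}
\item[(a)] $\nu$ and $T_i\nu$ have a coupling of cost $\epsilon^2w_i^2$ that moves only the $i$-th coordinate;
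\item[(b)] $W(T_i\nu,\nu_1)^2\leq W(\nu,\nu_1)^2-(2\epsilon-\epsilon^2)w_i^2$;
\item[(c)] $\displaystyle\sum_{i=1}^2\big(H(T_i\nu)-H(\nu)\big)\leq\epsilon\big(H(\nu_1)-H(\nu)\big)-\frac K2\epsilon(1-\epsilon)W(\nu,\nu_1)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $(X,Y)$ be the coupling of $\nu$ and $\nu_1$ given by Theorem \ref{thm:coupling} for the reference measure $\tilde m_1\otimes\tilde m_2$. On the product, the function $U$ in \eqref{sigmafinite} has the form $U_1(x_1)+U_2(x_2)$. It contributes equally to both sides of \eqref{swap}. So, writing $Z^i$ for $Z^{\{i\}}$,
\begin{equation}\label{swap2}
H(Z^1)+H(Z^2)\leq H(\nu)+H(\nu_1).
\end{equation}
Set $w_i^2=\E d_i(X_i,Y_i)^2$. By \eqref{fibre}, this equals $\E W(\alpha_i,\alpha'_i)^2$, where $\alpha_i$ and $\alpha_i'$ are the laws of $X_i$ and $Y_i$ given $X_{3-i}$.

Both $X$ and $Z^i$ have finite entropy and second moment, so the same is true of $\alpha_i$ and $\alpha'_i$ almost surely. The curvature bound on $E_i$ provides a measure $\lambda_i$ with
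\begin{gather*}
W(\alpha_i,\lambda_i)=\epsilon W(\alpha_i,\alpha'_i),\qquad W(\lambda_i,\alpha'_i)=(1-\epsilon)W(\alpha_i,\alpha'_i),\\
H(\lambda_i|m_i)\leq(1-\epsilon)H(\alpha_i|m_i)+\epsilon H(\alpha'_i|m_i)-\frac K2\epsilon(1-\epsilon)W(\alpha_i,\alpha'_i)^2.
\end{gather*}
These conditions define a Borel subset of $\cP_2(E_i)^3$. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kec}, $\lambda_i$ can be chosen as a universally measurable function of $(\alpha_i,\alpha'_i)$.

Let $T_i\nu$ be the law obtained by keeping $X_{3-i}$ and drawing the $i$-th coordinate from $\lambda_i$. Coupling $\alpha_i$ and $\lambda_i$ optimally proves (a).

Coupling $\lambda_i$ and $\alpha'_i$ optimally transports $T_i\nu$ to the law of $Z^i$. This moves only the $i$-th coordinate and costs $(1-\epsilon)^2w_i^2$. Gluing it to $(Z^i,Y)$, which moves only the other coordinate and costs $w_{3-i}^2$, proves (b).

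Finally, $\nu$, $T_i\nu$ and the law of $Z^i$ have the same marginal on $E_{3-i}$. The chain rule therefore gives
$$H(T_i\nu)\leq(1-\epsilon)H(\nu)+\epsilon H(Z^i)-\frac K2\epsilon(1-\epsilon)w_i^2.$$
Summing over $i$ and using \eqref{swap2} proves (c).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGS08} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}. 2nd ed., Birkh\"auser, 2008.

\bibitem{AGS15} L. Ambrosio, N. Gigli and G. Savar\'e, Bakry--\'Emery curvature-dimension condition and Riemannian Ricci curvature bounds. \emph{Ann. Probab.} 43 (2015).

\bibitem{ALZ} F. Ascolani, H. Lavenant and G. Zanella, Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and geometry of Markov diffusion operators}. Springer, 2014.

\bibitem{BB} R. Bauerschmidt and T. Bodineau, A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276 (2019).

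\bibitem{CS} P. Caputo and J. Salez, Entropy factorization via curvature. arXiv:2407.13457.

\bibitem{CF} T. A. Courtade and M. Fathi, HWI inequalities in discrete spaces via couplings. arXiv:2312.01368.

\bibitem{DLZ} Y. Ding, S. Liu and C. Zhou, Wang's log-Harnack inequality for Markov chains and its applications. arXiv:2611.02010.

\bibitem{Ele} G. Elek, Uniform local amenability implies Property A. \emph{Proc. Amer. Math. Soc.} 149 (2021).

\bibitem{EM} M. Erbar and J. Maas, Ricci curvature of finite Markov chains via convexity of the entropy. \emph{Arch. Ration. Mech. Anal.} 206 (2012).

\bibitem{GLRT} I. Gentil, C. L\'eonard, L. Ripani and L. Tamanini, An entropic interpolation proof of the HWI inequality. \emph{Stochastic Process. Appl.} 130 (2020).

\bibitem{GDK} A. Goyal, G. Deligiannidis and N. Kantas, Mixing time bounds for the Gibbs sampler under isoperimetry. Preprint, 2025.

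\bibitem{GRS} N. Gozlan, C. Roberto and P.-M. Samson, From concentration to logarithmic Sobolev and Poincar\'e inequalities. \emph{J. Funct. Anal.} 260 (2011).

\bibitem{GRST} N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali, Displacement convexity of entropy and related inequalities on graphs. \emph{Probab. Theory Related Fields} 160 (2014).

\bibitem{HM} C. Henderson and G. Menz, Equivalence of a mixing condition and the LSI in spin systems with infinite range interaction. arXiv:1410.3924.

\bibitem{Kec} A. S. Kechris, \emph{Classical descriptive set theory}. Springer, 1995.

\bibitem{LT} R. J. Lipton and R. E. Tarjan, Applications of a planar separator theorem. \emph{SIAM J. Comput.} 9 (1980).

\bibitem{MT} M. Madiman and P. Tetali, Information inequalities for joint distributions, with interpretations and applications. \emph{IEEE Trans. Inform. Theory} 56 (2010).

\bibitem{Mar} K. Marton, An inequality for relative entropy and logarithmic Sobolev inequalities in Euclidean spaces. \emph{J. Funct. Anal.} 264 (2013).

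\bibitem{Mil} E. Milman, Isoperimetric and concentration inequalities: equivalence under curvature lower bound. \emph{Duke Math. J.} 154 (2010).

\bibitem{Nes} Yu. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.} 22 (2012).

\bibitem{OlV} Y. Ollivier and C. Villani, A curved Brunn--Minkowski inequality on the discrete hypercube, or: what is the Ricci curvature of the discrete hypercube? \emph{SIAM J. Discrete Math.} 26 (2012).

\bibitem{OV} F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173 (2000).

\bibitem{Raj} T. Rajala, Failure of the local-to-global property for $CD(K,N)$ spaces. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} 15 (2016).

\bibitem{RWZ} M. Romero, M. Wrochna and S. \v{Z}ivn\'y, Pliability and approximating Max-CSPs. \emph{J. ACM} 70 (2023).

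\bibitem{Sam} P.-M. Samson, Entropic curvature on graphs along Schr\"odinger bridges at zero temperature. \emph{Probab. Theory Related Fields} 184 (2022).

\bibitem{SZ} D. W. Stroock and B. Zegarli\'nski, The equivalence of the logarithmic Sobolev inequality and the Dobrushin--Shlosman mixing condition. \emph{Comm. Math. Phys.} 144 (1992).

\bibitem{Stu} K.-T. Sturm, On the geometry of metric measure spaces. I. \emph{Acta Math.} 196 (2006).

\bibitem{Vil} C. Villani, \emph{Optimal transport: old and new}. Springer, 2009.

\bibitem{Wan} F.-Y. Wang, Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields} 109 (1997).

\end{thebibliography}

\end{document}
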